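# Why Do Differentially-Private XOR Protocols Require Oblivious Transfer? A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goyal, Khurana, Mironov, Pandey and Sahai [ICALP 2016] proved that, for constant $\epsilon>0$, an optimally accurate two-party computationally $\epsilon$-differentially private protocol for XOR implies semi-honest oblivious transfer (OT). They also handled a small range of non-optimal accuracies. Their proof, like the later one of Haitner, Mazor, Shaltiel and Silbak [TCC 2019], finishes by invoking general reductions from OT to noisy or weak noisy channels.

We give a direct proof in the same setting: constant $\epsilon$, a common output, and non-uniform semi-honest adversaries.

- *For optimal accuracy*, the whole argument, including the construction of OT, consists of one inequality, two one-time pads and a majority vote.
- *For non-optimal accuracy*, three further steps give OT from every constant accuracy above that of randomized response. Randomized response needs no assumptions, so this threshold cannot be lowered without proving that OT exists outright.

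The only outside results used are Hoeffding's inequality and, in the second case, the minimax theorem.

**Keywords and phrases** Oblivious Transfer, Computational Differential Privacy, Noisy Channels

## 1 Introduction

Alice holds a bit $x$, Bob holds a bit $y$, and they want a common estimate of $x\oplus y$. Differential privacy asks that changing one party's input change the probability of any event in the other party's view by a factor of at most $\lambda=\exp(\epsilon)$.

A trusted server could announce $x\oplus y$ after flipping it with probability $1/(1+\lambda)$, and no private mechanism is more accurate. Without a server, each party can flip its own bit with that probability and announce it. This is *randomized response*. The two methods have accuracies

$$\rho_{\rm opt}=\frac{\lambda}{1+\lambda}\qquad\text{and}\qquad\rho_{\rm rr}=\frac{\lambda^2+1}{(\lambda+1)^2}.$$

No protocol beats $\rho_{\rm rr}$ against unbounded parties [7]. Against efficient parties, OT lets Alice and Bob emulate the server [5, 14]. Goyal et al. [6] proved the converse: reaching $\rho_{\rm opt}$ requires OT. The known proofs obtain a channel from the private protocol and leave the construction of OT to a separate body of theory. This paper asks:

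> *How much of that theory does the theorem need?*

We show that a few elementary steps suffice, and we prove each of them in full.

### 1.1 Our Contribution

Throughout, privacy is computational (IND-CDP, Definition 2), and both parties obtain the same output except with negligible probability.

▶ **Informal Theorem 1** (Goyal et al. [6]). *For constant $\epsilon>0$, an $\epsilon$-private XOR protocol with accuracy $\rho_{\rm opt}$ yields a noisy channel and semi-honest OT. Accuracy $\rho\in(1/2,\rho_{\rm opt}]$ yields a channel with leakage at most $\lambda(1-\rho)/\rho-1$.*

This comprises Theorem 6, Corollary 10 and Theorem 11 of [6]. Section 3 proves it, and a reader interested only in the main theorem of [6] can stop there. The remaining result of [6], Corollary 12, gives OT for a small range of non-optimal parameters. Section 4 replaces it with the following.

▶ **Informal Theorem 2.** *For constants $\epsilon>0$ and $\rho>\rho_{\rm rr}$, an $\epsilon$-private XOR protocol with accuracy $\rho$ yields semi-honest OT.*

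Corollary 12 of [6] is worded for all $\epsilon>c_1$ and $\rho>c_2$. Following that paper's abstract, we read it as concerning a bounded range, since for large $\epsilon$ the wording would include randomized response itself. Informal Theorem 2 covers every constant pair $(\epsilon,\rho)$ that randomized response does not achieve.

Both theorems extend to Boolean functions with an XOR embedded on adjacent inputs (Section 5.1).

### 1.2 Related Work

**Earlier proofs.** Goyal et al. [6] prove their channel secure by contradiction, through a notion of privacy over efficiently checkable sets of transcripts. They then invoke Crépeau and Kilian [2] for optimal accuracy and Wullschleger [16] for non-optimal accuracy. The latter builds on the amplification of weak OT, whose computational version uses a hard-core lemma [15].

Haitner, Nissim, Omri, Shaltiel and Silbak [10] obtained infinitely-often key agreement from accuracy $1/2+21\epsilon^2$. Haitner, Mazor, Shaltiel and Silbak [8] obtained OT from accuracy $1/2+c\epsilon^2$, for a sufficiently large constant $c$. Their proof adds an amplification stage, analyzed through log-ratio distance, and then also invokes [16]. It allows inverse-polynomial $\epsilon$, which Informal Theorem 2 does not, but it locates the threshold only up to the constant $c$. The corresponding result for inner products [9] relies on [16] as well.

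**What we borrow.** The ingredients of Section 3 are known, and our contribution there is the short end-to-end analysis. The channel is that of [6], and Claim 4 is a direct form of their argument. Pairing calls to create erasures is due to [2], and the four-call form appears in [16]. Majority voting and XOR-sharing of OT inputs are standard [2, 4, 15].

In Section 4, the repetition blocks are Maurer's advantage distillation [13], which [8] also uses. Claim 7 follows Nisan's minimax argument (see [12, 1]) and is close to the use of dense models in [14]. The truncated variance bound in Claim 9 is the usual proof of soft covering [17, 11].

The step we have not seen elsewhere is to XOR many repetition blocks, so that a rare faulty block is hidden among correct ones. This makes the leakage so small that no general amplification theorem is needed, and it works all the way down to $\rho_{\rm rr}$.

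### 1.3 Technical Overview

Run the protocol on random inputs, and let $e=1$ if its output is wrong. The parties then hold XOR-shares of $e$. Privacy says that on any event a party can recognize, the odds of $e=0$ are at most $\lambda$. At optimal accuracy the overall odds equal $\lambda$. The bound must then be tight on each event and on its complement, so neither party knows anything about $e$.

Now take two pairs of runs, such that the errors agree in exactly one pair. Bob learns which pair this is and Alice does not, so its index is a one-time pad for Bob's choice. In the other pair Bob cannot tell which run is wrong, and this is a one-time pad for the message he did not choose. The chosen message arrives with some noise, which a majority vote removes.

Below optimal accuracy the parties do learn something about $e$. We then form blocks of $n$ runs with equal errors. With $m=\rho/(1-\rho)$, at most about one block in $m^n$ is faulty. We show that a faulty block goes unnoticed among many more than $(\cosh\epsilon)^n$ correct ones. If $m>\cosh\epsilon$, we can XOR a number of blocks lying between these two quantities, and the result is both accurate and almost free of leakage. The condition $m>\cosh\epsilon$ is exactly $\rho>\rho_{\rm rr}$.

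## 2 Preliminaries

**Notation.** The security parameter is $k$, statements are for sufficiently large $k$, and $\mathsf{negl}$ denotes a negligible function. Protocols run in probabilistic polynomial time and parties are semi-honest.

A *test* $T$ is a non-uniform probabilistic polynomial-time algorithm that accepts or rejects. We write $T(v)$ for its acceptance probability on $v$, and $P[T]$ for the mean of $T(v)$ over $v\sim P$. By non-uniformity, a negligible bound valid for every test holds with a single negligible function for all tests of a given polynomial size.

### 2.1 Noisy Channels and Oblivious Transfer

▶ **Definition 1** (Channel). A *channel* is a protocol without inputs in which Alice outputs a bit $a$ and Bob outputs a bit $b$. Its *error* is $e=a\oplus b$ and its *error rate* is $\delta=\Pr[e=1]$. For a party with view $V$, let $P_i$ be the law of $V$ given $e=i$. The channel has *leakage at most $\eta$* if $|P_0[T]-P_1[T]|\le\eta+\mathsf{negl}$ for both parties and all tests. It is a *noisy channel* if its leakage is $0$.

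To transmit a chosen bit $s$, Alice sends $s\oplus a$, from which Bob obtains $s\oplus e$.

In *oblivious transfer*, Alice has bits $s_0,s_1$ and Bob has a bit $c$. Bob must output $s_c$ except with negligible probability. *Receiver security* asks that Alice's views for the two values of $c$ be computationally indistinguishable, the other inputs being fixed. *Sender security* asks the same of Bob's views for the two values of $s_{1-c}$.

We use two routine conventions.

**Restarts.** Some steps are repeated, with fresh calls to a channel, until an attempt is accepted. Attempts do not involve the inputs, and each is accepted with probability at least $1/\mathrm{poly}(k)$. A polynomial cutoff therefore matters only with negligible probability. Rejected attempts are independent of the accepted ones and of the inputs, so we omit them from views.

**Models.** A *model* for a party is a pair $(\tilde V,\tilde e)$ that is computationally indistinguishable from $(V,e)$. It need not be efficiently samplable. Its error rate is $\delta\pm\mathsf{negl}$.

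Our protocols use only the output bits of each call, and the other party's bit is one's own bit XOR $e$. A party's whole view is thus an efficient randomized function of the inputs and of polynomially many independent copies of $(V,e)$. By a hybrid argument, with the other copies fixed as advice, *it suffices to prove security against that party with every copy replaced by a model*.

### 2.2 Differential Privacy

▶ **Definition 2** (IND-CDP [14], accuracy). Let $\pi$ be a protocol with input bits $x,y$ and a common output bit $z$. It is *$\epsilon$-IND-CDP* if $U[T]\le\lambda\,U'[T]+\mathsf{negl}$ for every test $T$, whenever $U,U'$ are the laws of one party's view under two input pairs that differ only in the other party's bit. Its *accuracy* for XOR is $\min_{x,y}\Pr[z=x\oplus y]$.

If the two outputs may differ with negligible probability, let $z$ be Bob's output. This only adds a negligible term to Alice's case of Claim 4.

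## 3 Oblivious Transfer Reduces to Optimal Two-Party IND-CDP

▶ **Theorem 3.** *Let $\epsilon>0$ be a constant, let $1/2<\rho\le\rho_{\rm opt}$, and put $m=\rho/(1-\rho)$. Let $\pi$ be an $\epsilon$-IND-CDP protocol for XOR with accuracy at least $\rho$.*

*(a) One run of $\pi$ gives a channel with $\frac1{1+\lambda}-\mathsf{negl}\le\delta\le1-\rho$ and leakage at most $\lambda/m-1$.*

*(b) If $\rho=\rho_{\rm opt}$, this is a noisy channel, and semi-honest OT exists.*

**Proof.** The *basic channel* runs $\pi$ on uniform bits $x,y$ and outputs $a=x$ and $b=y\oplus z$. Its error is $e=x\oplus y\oplus z$, so $\delta\le1-\rho$.

▶ **Claim 4.** *For either party's view $V$, every test $T$ and each $i\in\{0,1\}$,*

$$\Pr[T\text{ accepts }V,\ e=i]\le\lambda\Pr[T\text{ accepts }V,\ e=1-i]+\mathsf{negl}.\tag{1}$$

**Proof.** For Bob, the left side equals

$$\tfrac12\sum_{\beta\in\{0,1\}}\Pr[T\text{ accepts }V,\ b=\beta\mid x=\beta\oplus i].$$

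The event "$T$ accepts $V$ and $b=\beta$" is itself a test on Bob's view. Flipping $x$ in each term and applying privacy gives the right side. For Alice, use $y$ and $x\oplus z$ in place of $x$ and $b$. ◀

Take $i=0$ in (1). The test that always accepts gives $\delta\ge1/(1+\lambda)-\mathsf{negl}$. For a general test, divide by $1-\delta$ and use $\delta/(1-\delta)\le1/m$:

$$P_0[T]\le\frac\lambda m\,P_1[T]+\mathsf{negl}\le P_1[T]+\Big(\frac\lambda m-1\Big)+\mathsf{negl}.$$

The same bound for $1-T$ gives the other direction, and proves (a). In (b) we have $m=\lambda$, so the leakage is $0$. It remains to construct OT.

> **Protocol OT.** Alice has $s_0,s_1$ and Bob has $c$. They perform $k$ rounds of the following steps, and Bob outputs the majority of his votes.
>
> 1. For each $j\in\{0,1\}$, call the channel twice, with outputs $(a_j,b_j),(a'_j,b'_j)$ and errors $e_j,e'_j$. Alice sends $a_j\oplus a'_j$, which tells Bob whether $e_j=e'_j$. Bob asks for a restart of this step unless equality holds for exactly one index. Call that index $u$.
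> 2. Bob sends $w=c\oplus u$.
> 3. Alice sends $s_0\oplus a_w$ and $s_1\oplus a_{1-w}$. The mask on $s_c$ is $a_u$. Bob adds $b_u$ to that message and obtains the vote $s_c\oplus e_u$.

For later use, we analyze the protocol over any channel whose error rate lies between $1/\mathrm{poly}(k)$ and a constant less than $1/2$.

**Correctness.** Put $f=e_u$ and $v=e_{1-u}$. In an accepted attempt, pair $u$ has errors $(f,f)$ and the other pair has errors $(v,1-v)$. So the accepted error patterns correspond to the eight triples $(u,v,f)$. A pattern has probability $\delta(1-\delta)^3$ if $f=0$ and $\delta^3(1-\delta)$ if $f=1$, whatever $u$ and $v$ are. An attempt is therefore accepted with probability at least $\delta/2$, and given acceptance,

$$u,v,f\text{ are independent},\qquad u,v\text{ are uniform},\qquad\Pr[f=1]=\frac{\delta^2}{\delta^2+(1-\delta)^2}\le\delta.\tag{2}$$

A vote is wrong exactly when $f=1$. By Hoeffding's inequality, the majority is wrong with probability $2^{-\Omega(k)}$.

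▶ **Claim 5.** *If a party's views of the $4k$ accepted calls are independent of the errors of those calls, then Protocol OT is perfectly secure against that party.*

**Proof.** *Receiver security.* In each round Alice receives only $c\oplus u$. By (2), $u$ is a fresh one-time pad.

*Sender security.* In each round Bob receives the bits

$$b_j\oplus b'_j\oplus j\oplus u\quad(j=0,1),\qquad s_c\oplus b_u\oplus f,\qquad s_{1-c}\oplus b_{1-u}\oplus v.$$

Only the last involves $s_{1-c}$ or $v$. By (2), $v$ is a fresh one-time pad. ◀

Finally, fix a party and draw $\tilde V\sim P_0$ independently of $e$. A test $D$ distinguishes $(V,e)$ from $(\tilde V,e)$ with advantage $\delta\,|P_1[D(\cdot,1)]-P_0[D(\cdot,1)]|$, which is negligible because the leakage is $0$. So $(\tilde V,e)$ is a model. Acceptance depends only on the errors, so Claim 5 applies in this model. This proves (b). ◀

If privacy holds against unbounded tests, the same proof gives statistical security.

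## 4 Oblivious Transfer Reduces to Non-Optimal Two-Party IND-CDP

▶ **Theorem 6.** *Let $\epsilon>0$ and $\rho\in(\rho_{\rm rr},\rho_{\rm opt}]$ be constants. If there is an $\epsilon$-IND-CDP protocol for XOR with accuracy at least $\rho$, then semi-honest OT exists.*

**Proof.** Put $p=1/(1+\lambda)$ and $\theta=\cosh\epsilon=(\lambda+1/\lambda)/2$. Since $\rho_{\rm rr}/(1-\rho_{\rm rr})=\theta$, the hypothesis says that $m=\rho/(1-\rho)>\theta$.

**Step 1: A model of the basic channel.** This step removes computation from the rest of the proof.

▶ **Claim 7.** *Each party has a model $(V,\tilde e)$ in which $h(V)=\Pr[\tilde e=1\mid V]$ always lies in $[p,1-p]$.*

**Proof.** Rearranged, the two cases of (1) say that for every test $T$,

$$\mathbb E[T(V)(p-e)]\le\mathsf{negl},\qquad\mathbb E[T(V)(e-(1-p))]\le\mathsf{negl}.\tag{3}$$

The signed advantage of a circuit $D$ in distinguishing $(V,e)$ from $(V,\tilde e)$ is $\mathbb E[\Delta_D(V)(e-h(V))]$, where $\Delta_D=D(\cdot,1)-D(\cdot,0)$. Fix a polynomial $t=t(k)$. We seek one function $h$ with values in $[p,1-p]$ that holds this advantage to at most $1/t$ for all circuits of size at most $t$. The advantage is affine in $h$, and $h$ ranges over a finite-dimensional cube. By the minimax theorem, it suffices to find an $h$ for each distribution over such circuits.

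Let $\Delta$ be the mean of $\Delta_D$ under the distribution. An average of $4t^2$ independent samples of $\Delta_D$ has variance at most $1/(4t^2)$ at each point. Hence some such average $\Gamma$ has $\mathbb E|\Gamma(V)-\Delta(V)|\le1/(2t)$. Set $h=1-p$ where $\Gamma>0$, and $h=p$ elsewhere. The positive and negative parts $\Gamma_+,\Gamma_-$ are tests of a fixed polynomial size, so (3) gives

$$\mathbb E[\Gamma\cdot(e-h)]=\mathbb E[\Gamma_+\cdot(e-(1-p))]+\mathbb E[\Gamma_-\cdot(p-e)]\le\mathsf{negl}.$$

As $|e-h|\le1$, we get $\mathbb E[\Delta\cdot(e-h)]\le1/t$ for large $k$. To finish, take $t=k^j$ and let $j$ grow sufficiently slowly with $k$. ◀

Fix a party and its model, and let $P_0,P_1,\delta$ now refer to the model. Put $\mu=(1-\delta)/\delta\ge m-\mathsf{negl}$, and let $L=P_1/P_0$ be the likelihood ratio.

▶ **Claim 8.** *The values of $\ln L$ lie in an interval of length $2\epsilon$, and $\mathbb E_{P_1}[\ln L]\le\ln\theta$.*

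**Proof.** By Bayes' rule $L=\mu/R$, where $R=(1-h)/h\in[1/\lambda,\lambda]$. This gives the first statement, and also $\mathbb E_{P_1}[R]=\mu\,\mathbb E_{P_1}[1/L]=\mu$. On $[1/\lambda,\lambda]$ the logarithm lies above its chord, that is, $\ln R\ge\frac{\epsilon}{\sinh\epsilon}(R-\theta)$. Since $\mu>\theta$ and $\epsilon\ge\tanh\epsilon$,

$$\mathbb E_{P_1}[\ln R]\ \ge\ \frac{\epsilon}{\sinh\epsilon}(\mu-\theta)\ \ge\ \frac\mu\theta-1\ \ge\ \ln\frac\mu\theta.$$

Subtracting from $\ln\mu$ proves the claim. ◀

**Step 2: Hiding the error.** Choose rational constants $\kappa,\nu$ with $\theta<\kappa<\nu<m$. Let $n=\lceil B\log k\rceil$ for a constant $B$, and let $M=\lceil\nu^n\rceil=\mathrm{poly}(k)$.

> **A block.** Call the basic channel $n$ times. Alice sends $a_1\oplus a_i$ for all $i$. Bob asks for a restart unless each equals $b_1\oplus b_i$, that is, unless all $n$ errors are equal. The outputs are $a_1$ and $b_1$.
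>
> **The new channel.** Produce $M$ blocks. Each party outputs the XOR of its $M$ bits.

An attempt at a block is accepted with probability at least $2^{-n}=1/\mathrm{poly}(k)$. Either party can compute the messages of an accepted attempt from its own bits, so they add nothing to its view.

▶ **Claim 9.** *For a large enough constant $B$, the new channel has error rate between $1/\mathrm{poly}(k)$ and $1/3$, both in reality and in the model. In the model, the party's views given error $0$ and given error $1$ are within statistical distance $\eta=1/(8k^2)$.*

**Proof.** The constants in $\Omega(\cdot)$ below do not depend on $B$. A block is faulty with probability $q=\delta^n/(\delta^n+(1-\delta)^n)$. Thus $1/\mathrm{poly}(k)\le\delta^n\le q\le\mu^{-n}$, and $Mq=2^{-\Omega(n)}$. The new error is the parity of the number $X$ of faulty blocks, and

$$\Pr[X=0]\ge1-Mq,\qquad Mq(1-Mq)\le\Pr[X=1]\le\Pr[X\text{ odd}]\le Mq.$$

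This bounds the error rate, and the same calculation applies to the real channel. It also shows that replacing the conditions "$X$ even" and "$X$ odd" by $X=0$ and $X=1$ costs at most $Mq$ each in statistical distance.

Given $X=0$, the view has law $P_0^{nM}$. Given $X=1$, the faulty block is uniformly placed. The view then has density $W=\frac1M\sum_{j}\Lambda_j$ with respect to $P_0^{nM}$, where $\Lambda_j$ is the product of $L$ over the $n$ calls of block $j$. The distance between these laws is $\frac12\mathbb E|W-1|$, with expectations taken under $P_0^{nM}$.

Write $W=W'+W''$, where $W'$ keeps the terms with $\Lambda_j\le\kappa^n$. The $\Lambda_j$ are independent with mean $1$, so $\operatorname{Var}W'\le\kappa^n/M\le(\kappa/\nu)^n$. By Claim 8, Hoeffding's inequality and $\kappa>\theta$,

$$\mathbb E[W'']=\Pr_{P_1^n}\Big[\sum_{i=1}^n\ln L(V_i)>n\ln\kappa\Big]=2^{-\Omega(n)}.$$

Hence $\mathbb E|W-1|\le\sqrt{\operatorname{Var}W'}+2\,\mathbb E[W'']=2^{-\Omega(n)}$. The total distance is $2^{-\Omega(n)}$, which is at most $\eta$ for large $B$. ◀

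**Step 3: Sharing the inputs.** The final protocol runs Protocol OT over the new channel, once for each cell of a $k\times k$ grid.

> Alice picks uniform bits $d_1,\dots,d_k$ with XOR $s_0\oplus s_1$, and $k^2$ uniform bits $r_{ij}$ with XOR $s_0$. Bob picks uniform bits $c_1,\dots,c_k$ with XOR $c$. In cell $(i,j)$ they run Protocol OT with messages $(r_{ij},\,r_{ij}\oplus d_i)$ and choice $c_j$. Bob outputs the XOR of his $k^2$ results.

*Correctness.* Except with negligible probability, each cell gives Bob $o_{ij}=r_{ij}\oplus d_ic_j$. The XOR of these bits is $s_0\oplus(s_0\oplus s_1)c=s_c$.

For security we work in the model of the party concerned. Two laws within distance $\eta$ can be written as $(1-\eta)Q+\eta Q_0$ and $(1-\eta)Q+\eta Q_1$, with $Q$ proportional to their pointwise minimum. By Claim 9, we may therefore regard each call to the new channel as *sealed* with probability $1-\eta$, independently of its error. The view of a sealed call is drawn from $Q$ whatever the error is.

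Acceptance in Protocol OT depends only on errors, so the accepted calls are still sealed independently with probability $1-\eta$. A row or column contains $4k^2$ accepted calls, which are all sealed with probability at least $1-4k^2\eta=1/2$. Except with probability $2\cdot2^{-k}$, there is thus a fully sealed row $i^*$ and a fully sealed column $j^*$. Fix any such pattern of seals. The cells are independent given their inputs, and Claim 5 applies to each cell in that row or column.

*Receiver security.* Given all the shares, the law of Alice's view does not depend on $c_{j^*}$. The other $k-1$ shares of $c$ are uniform whatever $c$ is.

*Sender security.* In cell $(i,j)$ the chosen message is $o_{ij}$ and the other is $o_{ij}\oplus d_i$. So the law of Bob's view is determined by the $c_j$, the $o_{ij}$, and the $d_i$ with $i\ne i^*$. These $k-1$ bits $d_i$ are uniform. Given all the $d_i$ and $c_j$, the $o_{ij}$ are uniform subject to having XOR $s_c$. Hence the law of Bob's view depends only on $c$ and $s_c$. ◀

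## 5 Conclusion and Open Problems

### 5.1 Extension to Functionalities with an Embedded XOR

A Boolean function $g$ has an *XOR embedded on adjacent inputs* if there are adjacent $x_0,x_1$, adjacent $y_0,y_1$ and a bit $\sigma$ such that $g(x_i,y_j)=i\oplus j\oplus\sigma$ for all $i,j\in\{0,1\}$. Restrict an $\epsilon$-IND-CDP protocol for $g$ to these inputs and add $\sigma$ to its output. The result is an $\epsilon$-IND-CDP protocol for XOR that is at least as accurate. Theorems 3 and 6 therefore hold for $g$.

### 5.2 Open Problems

**Vanishing gaps.** Theorem 6 takes $\epsilon$ and $\rho-\rho_{\rm rr}$ to be constants, and the degree of its polynomial running time grows as the gap shrinks. We do not know whether an inverse-polynomial gap suffices.

**Other functionalities.** Claim 4 uses the fact that the output gives each party a guess at the other's input. For AND this fails when a party holds $0$, so our proof does not address that case, which was posed in [6].
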